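# Model Averaging Heads Toward Its Own Final Iterate Unless Local Training Is Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated averaging (FedAvg) can be read as a gradient method with a biased gradient $g_t$. Huo et al. supported this reading by observing that $\langle g_t,w_t-w_T\rangle$ is mostly positive, where $w_T$ is the last iterate of the same run. We ask whether this sign is forced. For convex $L$-smooth losses and $H$ local steps of size $\gamma$, we prove that it is whenever $\gamma HL\le1$, however different the clients are. Without sampling noise, the path of FedAvg is then self-contracted, although the biased gradient need not be the gradient of any function. With partial participation and stochastic gradients, the inner product is nonnegative in expectation up to an explicit variance term. The restriction is necessary up to a constant factor: when $\gamma HL\ge19$, two convex clients can make the inner product negative with no noise at all.

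## 1 Introduction

Federated learning trains a shared model on data that remain on the clients [1]. In each round of FedAvg, some clients take several gradient steps and the server averages the results. Huo, Yang, Gu, Carin and Huang [2] write this round as $w_{t+1}=w_t-\eta g_t$ and treat $g_t$ as a biased gradient.

To check that $g_t$ points in a useful direction, they train for $T=2000$ rounds and plot local averages of
$$\langle g_t,\;w_t-w_T\rangle .$$
We call this the *hindsight inner product*. In their experiments it is large at first and positive most of the time.

For gradient descent with step size at most $1/L$ on a convex function $f$, this sign is guaranteed:
$$\langle\nabla f(w_t),w_t-w_T\rangle\ \ge\ f(w_t)-f(w_T)\ \ge\ 0 .$$
Neither inequality is available for FedAvg. Its update field is generally not conservative [3], and the training loss can rise in every round. *Must model averaging on convex clients nevertheless point toward each of its own future iterates?*

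The answer depends on the length $\gamma HL$ of local training. Our contributions are the following.

- We bound the expected hindsight inner product from below when local training is short. The bound allows partial participation, unbalanced weights and stochastic gradients, and assumes no similarity between clients (Theorem 3.4).
- In the noiseless case the path is self-contracted. Its length is then at most a dimensional constant times its net displacement. Each finite run is also exactly a gradient descent run, with varying step sizes, on some smooth convex function (Corollaries 3.5 and 3.6).
- We construct counterexamples when local training is long (Theorem 4.2). In the two small-step limits of Table 1, they locate the threshold within a factor of about two.

## 2 Related Works

**Federated Learning.** FedAvg is gradient descent on a surrogate loss for quadratics [4] and a few other classes, but not in general [3]. The bias of its limit is studied in [4, 5, 6]. On convex clients a round is nonexpansive [7]. This gives $\langle g_t,w_t-w^*\rangle\ge0$ when $w^*$ is an exact fixed point. It does not cover a finite iterate $w_T$, and a fixed point need not exist.

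**Hindsight Measurements.** The last iterate is also used as a reference point in studies of centralized training [8, 9, 10]. These works measure such alignment or assume it. The dependence of the reference point on the sampled gradients is discussed in [10].

**Self-Contracted Curves.** A curve $c$ is *self-contracted* [11] if
$$\|c(t_2)-c(t_3)\|\le\|c(t_1)-c(t_3)\|\qquad\text{whenever }t_1\le t_2\le t_3 .$$
In $\mathbb R^d$, its length is at most a constant depending only on $d$ times its diameter [12, 13]. The property is known for the iterates of the proximal point method [13], gradient descent [14], and proximal gradient, alternating and averaged projections [15]. Each of these methods descends a convex objective. Our theorem contains the gradient descent case and needs no such objective. We know of no earlier result of this kind for heterogeneous FedAvg.

**Techniques.** We use the interpolation inequalities of [16]. Our weights modify those used for the last iterate of subgradient methods [17, 18]. Lemma 3.1 is related to sector bounds for products of projections [19, 20]. Theorem 4.2 builds on the fact that a slowly shrinking spiral is not self-contracted [21].

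**Table 1.** Self-contraction of the noiseless path for $\gamma\le1/L$. The effective server step $\rho$ is defined in Section 3.1.

| Regime | Always holds | Can fail |
|---|---|---|
| any $\rho\le1$ | $\gamma HL\le1$ | $\gamma HL\ge19$ |
| $\gamma=1/L$, $\rho\le1/3$ | $H\le4$ | $H\ge10$ |
| $\gamma L\to0$, $\rho\to0$ | $\gamma HL<5\pi/\sqrt3\approx9.07$ | $\gamma HL\ge19$ |
| $\gamma L\to0$, $\rho=1$ | $\gamma HL<\pi/\sqrt3$ | $\gamma HL\ge\pi$ |

## 3 Federated Averaging in Hindsight

### 3.1 Algorithm Description

There are $K$ clients with weights $p_k>0$ summing to one. Client $k$ holds finitely many samples $\xi$ with losses $f_k(\cdot,\xi)$ on $\mathbb R^d$. The initial model $w_0$ is fixed.

In round $t$, the server draws a uniformly random set $S_t$ of $M$ clients. Each starts from $w_t$, takes $H$ stochastic gradient steps of size $\gamma$, and returns $w_{t+1}^k$. The server sets
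$$g_t=\sum_{k\in S_t}p_k\,(w_t-w_{t+1}^k),\qquad w_{t+1}=w_t-\eta g_t .$$

**Assumption 1 (Convex Smooth Losses).** Each $f_k(\cdot,\xi)$ is convex with $L$-Lipschitz gradient, and $q:=\gamma L\in(0,1]$.

**Assumption 2 (Averaging).** We have $\eta>0$ and $\eta\sum_{k\in S}p_k\le1$ for every set $S$ of $M$ clients.

Assumption 2 always holds for $\eta=1$, which is Algorithm 1 of [2]. For equal weights it holds throughout their range $\eta\in[1,K/M]$. It implies that the *effective server step* $\rho:=\eta M/K$ is at most $1$.

Under these assumptions each local step is nonexpansive. A round is a convex combination of the identity and compositions of such steps. The rounds are therefore i.i.d. nonexpansive maps.

Define the mean step, the mean next iterate and the noise level by
$$G(w)=\eta\,\mathbb E[g_t\mid w_t=w],\qquad u(w)=w-G(w),\qquad V=\max_{t<T}\mathbb E\big\|g_t-\mathbb E[g_t\mid w_t]\big\|^2 .$$
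A run is *noiseless* if $V=0$. This is the case for $M=K$ with full-batch gradients.

### 3.2 The Biased Gradient Is a Gradient up to an Area Term

We measure the departure from a gradient field by a number $\lambda>0$ satisfying
$$H\arctan\frac{q}{\lambda(2-q)}\ \le\ \frac\pi2+\arctan\big(\lambda(1-2\rho)\big).\tag{1}$$
Let $U$ be the $H\times H$ matrix with ones strictly below the diagonal and zeros elsewhere. Put
$$P=\Big(\frac1q-\frac12\Big)I+\Big(\frac12-\rho\Big)\mathbf 1\mathbf 1^\top,\qquad \Theta=2\lambda P+i\,(U-U^\top).$$

**Lemma 3.1.** *Let $\rho\in[0,1]$. The smallest eigenvalue of the Hermitian matrix $\Theta$ has the sign of the right side of (1) minus the left side. It has an eigenvector whose entries all have modulus one. If $\gamma HL\le1$, then (1) holds with $\lambda=\gamma HL$.*

*Proof.* The entries of $\Theta$ are $c=\lambda(1-2\rho)+i$ below the diagonal, $\bar c$ above it, and $\delta=\lambda(2-q)/q+\operatorname{Re}c$ on it. Let $\psi=\arg c\in(0,\pi)$. The right side of (1) equals $\pi-\psi$.

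For $j=0,\dots,H-1$, put $\vartheta=(\psi+j\pi)/H$, $\zeta=e^{2i\vartheta}$ and $v=(\zeta^h)_{h=0}^{H-1}$. Since $\bar c\zeta^H=c$,
$$(\Theta v)_h=\delta\zeta^h+c\,\frac{\zeta^h-1}{\zeta-1}+\bar c\,\frac{\zeta^H-\zeta^{h+1}}{\zeta-1}=\Big(\frac{\lambda(2-q)}q+\cot\vartheta\Big)\zeta^h .$$
These are $H$ distinct eigenvalues. The smallest is $\lambda(2-q)/q-\cot\frac{\pi-\psi}H$, which proves the first two claims.

Now let $\lambda=qH\le1$. Then
$$2\lambda P\succeq\lambda(2/q-1-H)I=\big(2H-\lambda(H+1)\big)I\succeq(H-1)I .$$
Row sums give $\|U-U^\top\|\le H-1$. Hence $\Theta\succeq0$, and (1) follows. ∎

**Lemma 3.2.** *Suppose that Assumptions 1 and 2 and condition (1) hold. There are a function $F:\mathbb R^d\to\mathbb R$ and a map $z$ from $\mathbb R^d$ into a real vector space with the following properties. The space carries a positive semidefinite quadratic form $Q$ and an antisymmetric bilinear form $\omega$ with*
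$$|\omega(x,y)|\le\lambda\sqrt{Q(x)Q(y)} .\tag{2}$$
*For all $w,w'$, writing $z=z(w)$ and $z'=z(w')$,*
$$F(w')-F(w)+\langle G(w),u(w)-u(w')\rangle\ \ge\ \tfrac12Q(z-z')+\omega(z,z').\tag{3}$$

*Proof.* Draw client $k$ with probability $p_k$, together with its samples $\xi_0,\dots,\xi_{H-1}$. Put $\ell_h=\gamma f_k(\cdot,\xi_h)$, which is convex and $q$-smooth. Define
$$x_0=w,\qquad z_h=\nabla\ell_h(x_h),\qquad x_{h+1}=x_h-z_h .$$
Let $z(w)$ be the random array $(z_h)_{h<H}$. Primed quantities start from $w'$ and use the same draw.

For random arrays set $(x,y)=\rho\,\mathbb E\sum_h\langle x_h,y_h\rangle$ and $\Sigma x=\rho\,\mathbb E\sum_hx_h$. Matrices act on the index $h$. Then $G(w)=\Sigma z$.

Convexity and smoothness give
$$\ell_h(x_h')\ge\ell_h(x_h)+\langle z_h,x_h'-x_h\rangle+\tfrac1{2q}\|z_h-z_h'\|^2,$$
where $x_h'-x_h=w'-w+(U(z-z'))_h$. Put $F_0(w)=\rho\,\mathbb E\sum_h\ell_h(x_h)$ and $\Gamma(x,y)=(x,Uy)-\langle\Sigma x,\Sigma y\rangle$. Apply $\rho\,\mathbb E\sum_h$ and subtract $\langle G(w),G(w)-G(w')\rangle$ from both sides. This yields
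$$F_0(w')-F_0(w)+\langle G(w),u(w)-u(w')\rangle\ge\Gamma(z,z-z')+\tfrac1{2q}(z-z',z-z').$$
With $\omega(x,y)=\frac12[\Gamma(y,x)-\Gamma(x,y)]=\frac12(x,(U^\top-U)y)$, bilinearity gives
$$\Gamma(z,z-z')=\tfrac12\Gamma(z,z)-\tfrac12\Gamma(z',z')+\tfrac12\Gamma(z-z',z-z')+\omega(z,z').$$
So (3) holds with $F=F_0+\frac12\Gamma(z,z)$ and $Q(x)=(x,x)/q+\Gamma(x,x)$.

Jensen's inequality and $U+U^\top=\mathbf 1\mathbf 1^\top-I$ show that $Q(x)\ge(x,Px)$. By Lemma 3.1, $\Theta\succeq0$. Evaluating its form at $x\pm iy$ gives
$$2\lambda\big(Q(x)+Q(y)\big)\ge4|\omega(x,y)| .$$
Thus $Q\ge0$. Replacing $(x,y)$ by $(sx,y/s)$ and optimizing over $s>0$ gives (2). ∎

**Why the Area Term Is the Obstacle.** If $\omega$ were zero, (3) would be a convexity inequality for $F$, and the gradient descent argument would apply. Instead, summing (3) along a run and closing the loop leaves a signed area enclosed by the points $z(w_t)$. A loop of $N$ steps can enclose an area of order $N$ times the sum of its squared steps. The $Q$ terms therefore cannot absorb it on long runs, however small $\lambda$ is. We replace the single loop by a weighted graph.

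### 3.3 Direction Analysis

From now on, Assumptions 1 and 2 hold, (1) holds with some $\lambda\le\sqrt3$, and
$$\alpha=\sqrt{1+\lambda^2}-1\in(0,1].$$
For $n\ge1$, let $a_0=n$ and $b_0=B_0=1$. For $1\le t<n$, let
$$a_t=\alpha B_{t-1},\qquad b_t=\frac{1+\alpha}{n-t}B_{t-1},\qquad B_t=B_{t-1}+b_t .$$

**Lemma 3.3.** *For arbitrary points $w_0,\dots,w_n$, with $G_t=G(w_t)$ and $u_t=u(w_t)$,*
$$\sum_{t=0}^{n-1}a_t\langle G_t,u_t-u_n\rangle+\sum_{0\le s<t\le n}b_s\langle G_t,u_t-u_s\rangle\ \ge\ 0.\tag{4}$$

*Proof.* Form a directed graph on $\{0,\dots,n\}$. It has an edge $t\to s$ of weight $b_s$ for each $s<t$, and an edge $t\to n$ of weight $a_t$ for each $t<n$. At a vertex $t<n$, the incoming weight is $(n-t)b_t$ and the outgoing weight is $a_t+B_{t-1}$, with $B_{-1}=0$. These are equal, so vertex $n$ is balanced too.

For each edge $t\to s$, apply (3) with $(w,w')=(w_t,w_s)$, and take the weighted sum. By balance, the values of $F$ cancel and the left side is that of (4).

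Write $z_t=z(w_t)$. Balance also shows that the right side is unchanged when all $z_t$ are translated by the same vector. We may therefore assume $z_n=0$. Let $y_t=B_t^{-1}\sum_{s\le t}b_sz_s$, and let $Q(\cdot,\cdot)$ be the symmetric bilinear form of $Q$. The right side becomes
$$nQ(z_0)+\sum_{t=1}^{n-1}B_{t-1}\Big[(1+\alpha)Q(z_t)-Q(z_t,y_{t-1})+\omega(z_t,y_{t-1})\Big].\tag{5}$$

Put $\Pi_t=\frac12(n-t-1)B_tQ(y_t)$. Fix $1\le t<n$ and abbreviate $z=z_t$, $y=y_{t-1}$ and $r=(1+\alpha)/(n-t)$. Since $y_t=(y+rz)/(1+r)$,
$$\frac{B_t}{B_{t-1}}Q(y_t)=Q(y)+rQ(z)-\frac r{1+r}Q(z-y).$$
Using $(n-t-1)r=1+\alpha-r$, we obtain the identity
$$(1+\alpha)Q(z)-Q(z,y)+\frac{\Pi_{t-1}-\Pi_t}{B_{t-1}}=\frac{\alpha+r}2\,Q(z)+\frac{2+\alpha}{2(1+r)}\,Q(z-y).$$
Because $\alpha\le1$, we have $(\alpha+r)(2+\alpha)/(1+r)\ge\alpha(2+\alpha)=\lambda^2$. By the AM–GM inequality and (2), the right side of the identity is at least
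$$\lambda\sqrt{Q(z)Q(z-y)}\ \ge\ |\omega(z,z-y)|=|\omega(z,y)| .$$
So the $t$-th summand in (5) is at least $\Pi_t-\Pi_{t-1}$. Since $\Pi_{n-1}=0$, the expression (5) is at least $nQ(z_0)-\Pi_0=\frac{n+1}2Q(z_0)\ge0$. ∎

We now apply Lemma 3.3 to the iterates.

**Theorem 3.4.** *Suppose that Assumptions 1 and 2 hold and that (1) holds with some $\lambda\le\sqrt3$. Let $\alpha=\sqrt{1+\lambda^2}-1$. For $t<T$ and $N=T-t$,*
$$\mathbb E\langle g_t,w_t-w_T\rangle\ \ge\ \frac{1-\alpha}{2\eta N}\,\mathbb E\|w_t-w_T\|^2-4\eta V N^{\alpha}(1+\ln N).\tag{6}$$
*If the run is noiseless, then also*
$$\langle g_t,w_{t+1}-w_T\rangle\ge0.\tag{7}$$
*In particular, these conclusions hold whenever $\gamma HL\le1$, with $\alpha\le(\gamma HL)^2/2$.*

*Proof.* Both claims are immediate for $N=1$. Otherwise, relabel round $t$ as round $0$ and put $n=N-1\ge1$. Write
$$e_j=\eta g_j-G_j,\qquad \nu=\eta^2V,\qquad D_j=\mathbb E\|u_j-u_n\|^2 .$$
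Then $w_{j+1}=u_j-e_j$. The error $e_j$ has mean zero given the past, and $\mathbb E\|e_j\|^2\le\nu$.

We first control the dependence of the endpoint on earlier noise. For $j<n$ we have $u_n=\Phi(u_j-e_j)$, where $\Phi$ is a random nonexpansive map independent of rounds up to and including $j$. Since $\mathbb E\langle e_j,\Phi(u_j)\rangle=0$,
$$|\mathbb E\langle e_j,u_n\rangle|\le\nu.\tag{8}$$

For $j\ge1$ and any $y$,
$$\begin{aligned}2\langle G_j,u_j-y\rangle&\le\|w_j-y\|^2-\|u_j-y\|^2\\&=\|u_{j-1}-y\|^2-\|u_j-y\|^2+\|e_{j-1}\|^2-2\langle e_{j-1},u_{j-1}-y\rangle .\end{aligned}$$
Taking $y=u_s$ and summing over $j>s$ gives
$$2\sum_{j=s+1}^n\mathbb E\langle G_j,u_j-u_s\rangle\le-D_s+(n-s)\nu .$$
Taking $y=u_n$ and using (8) gives
$$2\,\mathbb E\langle G_j,u_j-u_n\rangle\le D_{j-1}-D_j+3\nu .$$

We insert both bounds into the expectation of (4). Summation by parts shows that
$$\sum_{j=1}^{n-1}a_j(D_{j-1}-D_j)\le\alpha\sum_{s<n}b_sD_s,\qquad\sum_{s<n}(n-s)b_s=\sum_{j<n}B_j .$$
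Hence
$$2n\,\mathbb E\langle G_0,u_0-u_n\rangle\ge(1-\alpha)\sum_{s<n}b_sD_s-(1+3\alpha)\nu\sum_{j<n}B_j .$$
Bernoulli's inequality gives $B_j/B_{j-1}\le(1+\frac1{n-j})^{1+\alpha}$. Thus $B_j\le(\frac n{n-j})^{1+\alpha}$ and $\sum_{j<n}B_j\le n^{1+\alpha}(1+\ln n)$. It follows that
$$\mathbb E\langle G_0,u_0-u_n\rangle\ge\frac{1-\alpha}{2n}D_0-2\nu n^\alpha(1+\ln n).\tag{9}$$
If $V=0$, the run is deterministic and $u_j=w_{j+1}$, so (9) proves (7).

In general $w_0-w_N=G_0+(u_0-u_n)+e_n$. By (8) and the Cauchy–Schwarz inequality,
$$\eta\,\mathbb E\langle g_0,w_0-w_N\rangle\ge\mathbb E\|G_0\|^2+\mathbb E\langle G_0,u_0-u_n\rangle-\nu,$$
$$\mathbb E\|w_0-w_N\|^2\le N\big(\mathbb E\|G_0\|^2+D_0/n\big)+\nu .$$
Combining these with (9) gives
$$\eta\,\mathbb E\langle g_0,w_0-w_N\rangle\ge\frac{1-\alpha}{2N}\mathbb E\|w_0-w_N\|^2-\nu\Big(\frac54+2n^\alpha(1+\ln n)\Big),$$
which implies (6). The last claim follows from Lemma 3.1. ∎

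For fixed $\alpha<1$, the bound (6) is positive once the remaining displacement exceeds the random-walk scale $\eta\sqrt{VN}$ by a factor of order $\sqrt{N^\alpha\ln N}$. The step size condition of [2] implies $\gamma HL\le1/4$. In that range $\alpha\le1/32$, so $N^\alpha<1.3$ for $N\le2000$.

**Corollary 3.5.** *In the noiseless case of Theorem 3.4, the polygonal path through $w_0,\dots,w_T$ is self-contracted, and*
$$\sum_{t<T}\|w_{t+1}-w_t\|\le C_d\,\|w_0-w_T\|,$$
*where $C_d$ depends only on the dimension.*

*Proof.* Let $y$ lie on the path at or after $w_{t+1}$. It is a convex combination of vertices $w_s$ with $s>t$. Applying (7) to each of them gives $\langle g_t,x-y\rangle\ge0$ for all $x\in[w_t,w_{t+1}]$. So the distance to $y$ does not increase along this segment. This proves self-contraction. The path then has diameter at most $2\|w_0-w_T\|$, and the length bound of [12, 13] applies. ∎

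**Corollary 3.6.** *In the noiseless case of Theorem 3.4, suppose that $g_t\ne0$ for all $t<T$. There are a smooth convex function $\Psi$ and step sizes $\eta_t>0$ such that*
$$w_{t+1}=w_t-\eta_t\nabla\Psi(w_t)\quad\text{and}\quad\Psi(w_{t+1})<\Psi(w_t)\qquad\text{for all }t<T .$$

*Proof.* By (7), $\langle g_t,w_t-w_s\rangle\ge\eta\|g_t\|^2>0$ for $t<s\le T$. Put $A_T\equiv v_T=0$, and define $A_t(w)=v_t+c_t\langle g_t,w-w_t\rangle$ backwards in $t$. First choose $v_t$ larger than $v_s$ and $A_s(w_t)$ for all $s>t$. Then choose $c_t>0$ so large that $A_t(w_s)<v_s$ for all $s>t$.

The convex function $\max_sA_s$ agrees with $A_t$ near $w_t$. Convolving it with a symmetric mollifier of small support preserves this property. Take the result as $\Psi$, with $\eta_t=\eta/c_t$. ∎

The function $\Psi$ depends on the run. For smooth curves, the corresponding passage from self-contraction to a convex function is due to [22].

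The proofs use only that the list $(\ell_0,\dots,\ell_{H-1})$ is drawn afresh from the same law in each round. They therefore also cover fixed-order and reshuffled local passes. With $q=1$ and $\ell_h$ half a squared distance, they show that cyclic projections onto three closed convex sets, relaxed by $1/2$, have self-contracted paths. The same holds for four sets with relaxation $1/3$. For three or more sets, the limit cycles have no variational characterization [23].

## 4 Long Local Training Can Reverse the Sign

### 4.1 Construction Description

A single convex loss can present a different Hessian at each local step. One extra coordinate records which step is being taken.

**Lemma 4.1.** *Let $C_0,\dots,C_{H-1}$ be symmetric $m\times m$ matrices with $0\preceq C_h\preceq qI$, and let $\mathcal X\subset\mathbb R^m$ be finite. There is a convex $L$-smooth function on $\mathbb R^m\times\mathbb R$ such that, for every $x\in\mathcal X$, taking $H$ gradient steps of size $\gamma$ from $(x,0)$ leads to a point with first block $(I-C_{H-1})\cdots(I-C_0)x$.*

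*Proof.* We use the following theorem of [16]. Finitely many points $y_i$, gradients $d_i$ and values $v_i$ come from a convex $L$-smooth function if and only if
$$v_j-v_i-\langle d_i,y_j-y_i\rangle-\tfrac1{2L}\|d_i-d_j\|^2\ge0\quad\text{for all }i,j.\tag{10}$$

Let $\varphi_h(x,s)=\frac1{2\gamma}x^\top C_hx+\frac L4(s-R)^2$. From each $(x,0)$, take a gradient step on $\varphi_0$, then on $\varphi_1$, and so on. At the point reached after $h<H$ steps, prescribe the value and gradient of $\varphi_h$. The last coordinate of that point is $s_h=R(1-(1-q/2)^h)$.

Two points with the same $h$ satisfy (10), since $\varphi_h$ is convex and $L$-smooth. For $h\ne h'$, the last coordinate contributes $\frac L8(s_h-s_{h'})^2$ to (10), and the other terms do not depend on $R$. So (10) holds for all pairs when $R$ is large. ∎

### 4.2 Direction Analysis

**Theorem 4.2.** *Let $q=\gamma L\le1$. Consider two equally weighted clients with full participation and exact gradients.*

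*(a) Suppose that*
$$H\arctan\frac q{\sqrt{11}\,(2-q)}\ \ge\ \frac\pi2+\arctan\sqrt{11}.\tag{11}$$
*For every $\eta\in(0,1]$, there are convex $L$-smooth losses on $\mathbb R^5$, a start $w_0$ and a horizon $T$ with $\langle g_0,w_0-w_T\rangle<0$. Condition (11) holds if $\gamma HL\ge19$, and also if $\gamma=1/L$ and $H\ge10$.*

*(b) If $\eta=1$ and $\gamma HL\ge\pi$, there are convex $L$-smooth losses on $\mathbb R^3$ and a start $w_0$ with $\langle g_0,w_1-w_2\rangle<0$.*

*In both cases the path is not self-contracted.*

*Proof.* (a) We make the run follow an elliptic spiral. Identify $a+ib$ with the matrix $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$, so that conjugation is transposition. Put
$$Z=\operatorname{diag}\big(\sqrt{7/5},\sqrt{3/5}\big),\qquad\lambda_0=\sqrt{229/21}<\sqrt{11},$$
$$A=Z(1+i\lambda_0)Z=\frac15\begin{pmatrix}7&-\sqrt{229}\\\sqrt{229}&3\end{pmatrix}.$$
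Since $(A-I)^2=-9I$, we have $e^{-sA}=e^{-s}\big(\cos3s\,I-\frac13\sin3s\,(A-I)\big)$. Let $\mathbf e=(1,0)^\top$ and $x_0=A^{-1}\mathbf e$. Then
$$\big\langle Ax_0,(I-e^{-\pi A/2})x_0\big\rangle=\int_0^{\pi/2}e^{-s}\Big(\cos3s-\frac2{15}\sin3s\Big)ds=\frac{9-47e^{-\pi/2}}{150}<0,\tag{12}$$
because $e^{-\pi/2}>1/5$.

Next we realize a small multiple of $A$ as a biased gradient. Apply Lemma 3.1 with $\rho=0$ and $\lambda=\sqrt{11}$. By (11), there is a vector $v$ with $|v_h|=1$ and $v^*\Theta v\le0$. For $m=H/q+v^*Uv$, this reads
$$\operatorname{Im}m\ge\sqrt{11}\operatorname{Re}m,\qquad\text{where }\operatorname{Re}m=v^*Pv>0 .$$
Hence there are $\sigma>1/q$ and $\kappa>0$ such that the numbers $\mu_h=\sigma+\bar v_h\sum_{j<h}v_j$ sum to $\kappa(1+i\lambda_0)$.

For small $\varepsilon>0$, define $2\times2$ matrices $Y_h$ and $4\times2$ matrices $X_h,E_h$ by
$$Y_0=I,\qquad Y_{h+1}=Y_h-\varepsilon Y_h^{-\top}Z\mu_hZ,$$
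$$X_h=\begin{pmatrix}Y_h\\-\sqrt\varepsilon\,\big(\sum_{j<h}\bar v_j\big)Z\end{pmatrix},\qquad E_h=X_h-X_{h+1}.$$
Direct multiplication gives
$$X_h^\top E_h=\varepsilon\sigma Z^2,\qquad E_h^\top E_h=\varepsilon Z^2+O(\varepsilon^2),\qquad I-Y_H=\varepsilon\kappa A+O(\varepsilon^2).$$
Set $C_h=E_h(\varepsilon\sigma Z^2)^{-1}E_h^\top$. The first identity gives $(I-C_h)X_h=X_{h+1}$. The second, together with $\sigma>1/q$, gives $0\preceq C_h\preceq qI$ for small $\varepsilon$.

Let $x_{t+1}=x_t-\eta(I-Y_H)x_t$ and $T=\lfloor\pi/(2\eta\varepsilon\kappa)\rfloor$. Apply Lemma 4.1 with $\mathcal X=\{(x_t,0):t<T\}\subset\mathbb R^4$ to obtain a loss $f_1(x,y,s)$. Put $f_2(x,y,s)=f_1(x,-y,-s)$.

From $(x_t,0,0)$, both clients return first block $Y_Hx_t$, and their other coordinates cancel in the average. The run is therefore $w_t=(x_t,0,0)$. As $\varepsilon\to0$, we have $x_T\to e^{-\pi A/2}x_0$. So $\langle g_0,w_0-w_T\rangle/(\varepsilon\kappa)$ tends to the negative number (12).

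It remains to check the two sufficient conditions. The right side of (11) is less than $2.85$. From $\arctan x\ge x/(1+x^2)$ and $q\le1$, the left side is at least $qH/(2\sqrt{11})$. This exceeds $2.86$ when $qH\ge19$. For $q=1$ and $H\ge10$, the left side exceeds $2.92$.

(b) For $0<a<b$, the matrix $\operatorname{diag}(b,a)$ turns $(\sqrt a,\sqrt b)$ through the angle $\arcsin\frac{b-a}{b+a}$. Since $\arcsin\frac q{2-q}>\frac q2\ge\frac\pi{2H}$, we can choose $1-q<a<b<1$ so that $H$ times this angle lies in $(\pi/2,\pi)$.

Take the matrices $I-C_h$ to be rotated copies of $\operatorname{diag}(b,a)$, each turning the image of $\mathbf e$ under the preceding ones through this angle. Their product $Y$ satisfies $\|Y\|<1$ and $\langle\mathbf e,Y\mathbf e\rangle<0$.

Let $x_0=(I-Y)^{-1}\mathbf e$. Apply Lemma 4.1 with $\mathcal X=\{x_0,Yx_0\}$, and reflect the last coordinate to obtain the second client. Then $g_0=(\mathbf e,0)$ and $w_1-w_2=(Y\mathbf e,0)$, so their inner product is negative.

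In both cases, the distance to the final iterate increases along part of the first segment. ∎

In case (a), the conclusion of Corollary 3.6 fails as well. Any convex $\Psi$ whose gradient at $w_0$ is a positive multiple of $g_0$ has $\Psi(w_T)>\Psi(w_0)$.

## 5 Examples

We report no experiments. Two explicit examples show how the measurement should be read.

### 5.1 A Positive Sign Does Not Rule Out Bias

Take $f_1(w)=\frac L2(w-1)^2$ and $f_2(w)=Lw$ with equal weights, full participation, $\eta=1$ and $H=2$. The average loss is minimized at $0$. A round is an increasing affine contraction with fixed point $-q/(2-q)$.

From $w_0=0$, the iterates move monotonically toward that fixed point. Every hindsight inner product is positive, while the training loss increases in every round. This is the familiar bias of local updates [4], and the measurement does not detect it.

Started at the fixed point, the same example shows that the constant-step convergence bound in [2] cannot hold without further assumptions. We have not used that bound.

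### 5.2 A Variance Term Is Necessary

Take five equally weighted clients with $M=H=1$, $\eta=5$ and $\gamma=L=1$. Three have $f_k'(w)=\min(w,1)$, and two have $f_k'(w)=-1$.

From $w_0=1$, the run is a reflected random walk on the nonnegative integers. Its stationary law is geometric with ratio $2/3$ and mean $2$. Since $\mathbb E[\eta g_0]=1/5$ and $\eta^2V\le1$,
$$\lim_{T\to\infty}\mathbb E\langle g_0,w_0-w_T\rangle=-\frac1{5\eta}\le-\frac{\eta V}5 .$$
So a negative term of order $\eta V$ in (6) cannot be avoided, even with one local step.

## 6 Conclusions

On convex clients with short local training, noiseless FedAvg points toward all of its future iterates, and sampling noise changes this only by a variance term. Self-contraction thus survives the loss of an objective function. Once $\gamma HL$ exceeds a universal constant, the sign can reverse.

We have determined the threshold up to the gaps in Table 1, but not exactly. We do not know whether the factor $N^\alpha$ in (6) is needed. Server momentum and non-convex losses, including the neural networks used in [2], are outside our results.
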